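# Dependent Combinations of Weak Classifiers

Claude

*Autonomous unpublished manuscript*

***Abstract*— Ji and Ma bounded the generalization error of a majority vote of $n$ independently drawn binary perceptrons with weakness factor $\nu$ by $O(\nu\ln n/\sqrt n)$. We improve this bound by polynomial factors, uniformly in the dimension, by making the draws dependent. With the same classifiers and the same vote, drawing in pairs gives error $O(\nu^{3/4}/\sqrt n)$. If the same weight vectors may carry thresholds, which can only weaken them, a simple majority vote attains $O(\nu\ln n/n)$ and a weighted vote attains $O(\nu/n)$. In high dimension the last rate is optimal among all combining rules. The number of weak classifiers needed for error $\epsilon$ is then $\Theta(\nu/\epsilon)$, the square root of what independent drawing requires.**

***Index Terms*—Weak classifiers, majority vote, antithetic sampling, generalization error, space-complexity, lower bounds.**

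## I. Introduction

A combined classifier is judged by its accuracy and by its size. When each member is only slightly better than a random guess, accuracy has to be bought with many members. The rate at which the error falls with their number then decides whether the combination is efficient.

Ji and Ma [8] studied this rate for the problem of learning a binary perceptron. Their weak classifiers are binary perceptrons whose weight vectors have correlation $1/\nu$ with the target. Their main theorem states that a majority vote of $n=2L+1$ such classifiers, drawn independently, has generalization error

$$O\left(\nu\ln n/\sqrt n\right).\tag{1}$$

They left better ways of selecting the weak classifiers as an open direction.

We ask how much of (1) is due to the weakness of the classifiers and how much to their independence. Under independence, only the logarithm can be removed. Once the classifiers are chosen so that their mistakes cancel, the exponent of $\nu$ improves. With thresholds, the exponent of $n$ improves as well, to its best possible value.

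Section II gives definitions and related work. Section III describes the weak classifiers, and Section IV the methods for selecting them. Section V states the bounds, and Section VI concludes. The proofs are in the Appendixes.

## II. Background

### A. Performance and Efficiency

As in [8], the feature vector $x$ is uniform on $\{-1,1\}^d$ and the target is $w_0=(1,\dots,1)$. Any other binary target reduces to this one by changes of sign. Put

$$z=w_0^Tx,\qquad \zeta=z/\sqrt d .$$

The class of $x$ is the sign of $z$. A combined classifier is the sign of a function $F$ of $n$ votes. For a simple majority vote, $F$ is their sum. Its generalization error is

$$\mathcal E=\Pr\big(z\ne0,\ zF(x)\le 0\big),$$

where the probability is over $x$ and the selection of the classifiers. The space-complexity is the number $n$ needed for $\mathcal E\le\epsilon$.

Ties need a convention, since the proof in [8] counts only strict inequalities as mistakes. We take $d$ even and $\operatorname{sgn}0=0$. Thus a tied member abstains, and a tied combination counts as wrong. Charging also for the points with $z=0$ would add at most $d^{-1/2}$ to $\mathcal E$.

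The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

### B. Previous Work

Independent voting has been analyzed in much greater generality since [8]. Hernández-Lobato *et al.* [7] derived the order $n^{-1/2}$ for the disagreement between a finite and an infinite vote. Lopes [10] and Cannings and Samworth [2] obtained an excess error $O(1/n)$ when the fraction of positive votes has a smooth density near $1/2$ within each class. That assumption fails for the present noise-free problem, and Theorem 3 shows that the conclusion fails too.

Boosting [4], [13] uses $O(\gamma^{-2}\ln(1/\epsilon))$ classifiers when an edge $\gamma$ is available under every reweighting of the data. Here the edge is of order $1/\nu$ before any reweighting, so this guarantee is at least quadratic in $\nu$. Alon *et al.* [1] fit $m$ samples with $O(\gamma^{-1}\ln m)$ classifiers, using rules more complex than a vote. For weighted votes of halfspaces they prove a nearly quadratic worst-case lower bound. Recent work [3] refines their results on expressive power and determines the sample complexity. We know of no earlier subquadratic bound on the size of a vote for the problem of [8].

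Several of our ingredients are known. Pairing is an instance of antithetic sampling [6]. Kulikov and Podolskii [9, Theorem 9] compute the majority function by splitting the inputs into disjoint blocks, comparing each block sum with a run of thresholds, and voting. Our staircases use the same device. Approximating a vector by logarithmically many vertices, through repeated correction of a residual, appears in [11, Theorem 3.6] and, for binary networks, in [5]. We need a version in which all the vertices are equally weak and have integer multiplicities, so that only logarithmically many rounding errors enter the vote. Finally, one lower bound uses power sums of inner products, in the manner of Welch [14].

### C. Problems To Tackle

1) Can exactly the classifiers of [8], under the same vote, improve on (1) by more than a logarithm?
2) What is the best rate for their weight vectors when thresholds are allowed?
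3) Does an improvement need more access to the target than is assumed in [8]?

## III. Weak Classifiers

Let $\nu\ge2$ be such that $h=\frac d2(1-\frac1\nu)$ is an integer, and put $s=d-2h=d/\nu$. Our $\nu$ is written $\nu'$ in [8]. Let

$$W=\{w\in\{-1,1\}^d:\ w\text{ has exactly }h\text{ negative entries}\}.$$

This is condition (3) of [8]. A weak classifier votes $\operatorname{sgn}(w^Tx-b)$, where $w\in W$. For $b=0$ its error tends to $\frac12-\frac1\pi\arcsin\frac1\nu$ as $d\to\infty$.

The theorem of [8] has $b=0$, while the algorithm of [8] draws a random threshold. A threshold gives a classifier no additional strength.

*Lemma 1:* For $w\in W$ and $|b|\le d$,

$$0<E[\operatorname{sgn}(z)\operatorname{sgn}(w^Tx-b)]\le E[\operatorname{sgn}(z)\operatorname{sgn}(w^Tx)].$$

Thus a thresholded member does better than guessing, but it may be much weaker than the members in [8]. The proof is in Appendix A.

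## IV. Algorithm

### A. Disjoint Pairs

Choose two disjoint sets of $h$ coordinates uniformly at random. Let $w$ be negative exactly on the first set, and $w'$ exactly on the second. Draw $\lfloor n/2\rfloor$ independent pairs, and one more uniform member of $W$ if $n$ is odd. Use zero thresholds and a simple majority vote.

Each member is still uniform on $W$, so the mean vote is unchanged. However, $w'=-w$ outside $s$ coordinates, so for large $\nu$ the two votes usually cancel.

### B. A Few Weight Vectors

The second method uses each of a few weight vectors many times.

*Lemma 2:* For every $n\ge8$ one can construct $w_1,\dots,w_J\in W$ and positive integers $N_1,\dots,N_J$ with sum $n$ such that

$$\sum_jN_jw_j=\frac n\nu w_0+e,\qquad w_0^Te=0,\qquad \|e\|^2\le d,\tag{2}$$

$$J+1\le13\ln n,\qquad \sum_j\sqrt{N_j/n}\le28 .$$

The construction is in Appendix C.

### C. Staircases

Let $B=\min(d,\sqrt{2d\ln n})$. Draw $\theta_1,\dots,\theta_J$ independently and uniformly from $(0,1)$. Use $w_j$ with the $N_j$ thresholds

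$$b_{ji}=-B+\frac{2B}{N_j}(i-\theta_j),\qquad 1\le i\le N_j,\tag{3}$$

and take a simple majority vote of all $n$ classifiers. The votes sharing $w_j$ add up to a staircase close to $N_jw_j^Tx/B$. By (2), the total is close to a positive multiple of $z$.

### D. Weighted Staircases

For an integer $M\ge1$, let $t_i=i/(M-i)$ for $0\le i<M$, and put

$$Q_M(y)=\frac12\sum_{i=1}^{M-1}(t_i-t_{i-1})\big[\operatorname{sgn}(y-t_i)+\operatorname{sgn}(y+t_i)\big].$$

For $n\ge448$, apply Lemma 2 with $n'=\lfloor n/56\rfloor$ in place of $n$. Put $\alpha_j=N_j/n'$ and $M_j=\lceil n'\sqrt{\alpha_j}\rceil$, and let

$$F(x)=\sum_j\alpha_jQ_{M_j}\big(w_j^Tx/\sqrt d\big).\tag{4}$$

This is a vote with positive weights and at most $2n'\sum_j\sqrt{\alpha_j}\le n$ members. Terms with $t_i>\sqrt d$ vanish identically and are omitted.

## V. Theoretical Analysis

### A. The Results

Theorems 1 and 2 bound the error of these methods for every admissible $d$ and $\nu$. Theorem 3 gives lower bounds. Theorem 4 extends the staircase method to other targets and distributions.

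### B. Bounds on Generalization Error

*Theorem 1:* Consider a simple majority vote of $n\ge2$ classifiers from $W$ with zero thresholds.

(a) If they are drawn independently and uniformly, then

$$\mathcal E\le C\frac{\nu}{\sqrt n}\exp\Big(-\frac{cn}{\nu^2d}\Big).$$

(b) If they are drawn in disjoint pairs, then

$$\mathcal E\le C\frac{\nu^{3/4}}{\sqrt n}\exp\Big(-\frac{cn}{\nu^{3/2}d}\Big).$$

The proof is in Appendix B. Part (a) only sharpens the argument of [8] and serves as a baseline. Part (b) gains a power of $\nu$ by changing nothing but the joint distribution of the members.

*Theorem 2:* (a) For $n\ge8$, the simple majority vote of Section IV-C satisfies

$$\mathcal E\le 24\,\frac{\nu\ln n}{n}.$$

(b) For $n\ge448$, the weighted vote (4) satisfies $\mathcal E\le C\nu/n$.

The proof is in Appendix C.

### C. Lower Bounds

A *group scheme* of size $m$ draws $n/m$ independent, identically distributed $m$-tuples from $W$. The distribution of a tuple is arbitrary, except that it must be invariant under a common permutation of the $d$ coordinates. The scheme uses zero thresholds and a simple majority vote. Independent drawing has $m=1$, and disjoint pairs have $m=2$.

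*Theorem 3:* (a) Fix $\nu$, $n\ge\nu^2$, and a divisor $m\le n^{1/3}$ of $n$. For any group schemes of size $m$, as $d\to\infty$ through admissible values,

$$\liminf\mathcal E\ge \frac{c\,\nu^{3/4}}{\sqrt n\,(\ln 2m)^{1/4}}.$$

For $m=1$, the lower limit is at least $c\nu/\sqrt n$.

(b) Let $n\ge\nu$ and $d\ge C\nu^2n^2$. For any $n$ weight vectors in $W$, any thresholds, and any function $F$ of the votes,

$$\mathcal E\ge c\,\nu/n .$$

The proof is in Appendix D. By part (a), both dimension-free rates in Theorem 1 are sharp, and larger groups in the stated range gain at most a factor of order $(\ln 2m)^{1/4}$ over pairs. By part (b), no bound that is uniform in $d$ can improve Theorem 2(b), or improve Theorem 2(a) by more than its logarithm.

### D. Space-Complexity

Solving the upper bounds for $n$ gives Table I.

**TABLE I. Orders of error and space-complexity**

| Selection | Thresholds | Vote | Error | Space |
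|---|---|---|---|---|
| Independent, as stated in [8] | zero | simple | $\nu\ln n/\sqrt n$ | $(\nu\ln\nu)^2/\epsilon^2$ |
| Independent, sharp | zero | simple | $\nu/\sqrt n$ | $\nu^2/\epsilon^2$ |
| Disjoint pairs | zero | simple | $\nu^{3/4}/\sqrt n$ | $\nu^{3/2}/\epsilon^2$ |
| Staircases | allowed | simple | $\nu\ln n/n$ | $(\nu/\epsilon)\ln(\nu/\epsilon)$ |
| Staircases | allowed | weighted | $\nu/n$ | $\nu/\epsilon$ |

Ji and Ma recommend $\nu$ of order $\sqrt d$, which for fixed $\epsilon$ gives them $O(d\ln^2d)$ members. At this value, pairs need $O(d^{3/4})$ members and simple staircases need $O(\sqrt d\ln d)$.

### E. Time-Complexity

Our constructions are described in terms of $w_0$. The analysis in [8] reaches $w_0$ through an exact test of whether a candidate lies in $W$, and it measures time by the number of candidates tested. The same test suffices here.

Find one $w\in W$ by random sampling, using $\overline K=2^d/\binom dh$ tests on average. For each $i>1$, reverse entries $1$ and $i$ of $w$ and test the result. It lies in $W$ exactly when one of the two entries agreed with the target and the other did not. These answers determine $w_0$ up to sign, and $w^Tw_0>0$ fixes the sign. Hence $\overline K+d-1$ tests suffice on average, for every $n$.

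The test therefore reveals the target. As in [8], the perceptron serves as a model for studying combinations, and we claim no new method of learning it from samples.

### F. Other Targets and Distributions

*Theorem 4:* Let the target be any $v\in[-1,1]^d$, and now put $z=v^Tx$. Let $x\in\mathbb R^d$ have any distribution with $\|x\|^2\le d$ and

$$\Pr(0<|z|\le t\sqrt d)\le Dt\quad\text{for all }t>0,\tag{5}$$

where $D\ge1$. For all $\nu\ge2$ and $n\ge8$ there is a random collection of $n$ thresholded binary perceptrons with two properties. Each weight vector has independent entries and mean $v/\nu$, and the simple majority vote has $\mathcal E\le CD\nu\ln n/n$.

The proof is in Appendix C.

## VI. Conclusions

The quadratic size of the combinations in [8] comes from drawing the members independently. Pairing the same classifiers reduces the dependence on the weakness factor from $\nu^2$ to $\nu^{3/2}$. With thresholds, the optimal dimension-free size is $\Theta(\nu/\epsilon)$, and a simple majority vote comes within a logarithm of it.

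Three questions remain open. The first is whether that logarithm is necessary. The second is the best rate for zero thresholds beyond group schemes. The third is a matching lower bound when $\nu$ is as large as $\sqrt d$, which Theorem 3 does not cover.

## Appendix A: Preliminaries and Proof of Lemma 1

Let $H$ be the size of the intersection of a fixed $a$-subset and a uniform $b$-subset of an $m$-set. Write $\mu$ for its mean. Its variance is $\sigma^2=ab(m-a)(m-b)/(m^2(m-1))$.

We use two published facts, both found in [12]. First, $H$ is distributed as a sum of independent Bernoulli variables. Second, such a sum with $\sigma>0$ obeys Platonov's local bound

$$\big|\sigma\Pr(H=i)-\phi\big((i-\mu)/\sigma\big)\big|\le C/\sigma,\tag{6}$$

where $\phi$ is the standard normal density. It follows that $E(H-\mu)^4\le3\sigma^4+\sigma^2$ and $\Pr(H=i)\le C/\sigma$.

Call a sign vector *balanced* if its entries sum to zero. Let $u$ be a uniform balanced vector of length $m$, and let $y\in\{-1,1\}^m$ satisfy $|\sum_iy_i|\le5m/7$. Then $u^Ty$ is a constant plus $4H$ with $\sigma^2\ge cm$, so

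$$\Pr(u^Ty=t)\le C/\sqrt m\quad\text{for all }t.\tag{7}$$

We also use that a sum of $b$ signs sampled without replacement has variance at most $b$.

On the uniform cube, $z$ is even and takes each value with probability at most $d^{-1/2}$. Thus (5) holds with $D=1$. Integrating (5) over level sets gives, for nonincreasing $f\ge0$,

$$E[f(|\zeta|);\,z\ne0]\le D\int_0^\infty f(t)\,dt.\tag{8}$$

For fixed $x$ and $w$ uniform on $W$, the mean vote $E\operatorname{sgn}(w^Tx)$ depends only on $z$. Denote it by $\gamma(z)$. This function is odd.

*Lemma 3:* For $z>0$, $\gamma(z)\ge c\min(\zeta/\nu,1)$.

The parity of $d$ matters here. For $d=3$, $h=1$ and $x=(1,1,-1)$, two of the three members of $W$ vote wrongly.

*Proof:* Let $0\le z\le d-2$ be even. Fix the first $d-1$ entries of $x$, with $k$ negative and $l$ positive entries, where $l-k=z+1$. Let $R$ be their contribution to $w^Tx$, which is odd. Let $\omega$ be the last entry of $w$. Changing $x_d$ from $-1$ to $1$ gives

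$$\gamma(z+2)-\gamma(z)=E[\omega;\,|R|=1]=(A_+-A_-)/|W|,$$

where $A_\pm$ counts the $w\in W$ with $\omega=\pm1$ and $|R|=1$.

Suppose $w$ has $i$ negative entries among the $k$ positions and $j$ among the $l$ positions. Then $R=(l-2j)-(k-2i)$, so $|R|=1$ means $j-i\in\{z/2,z/2+1\}$. Exactly one such integer pair has $i+j=h$, and for this pair $A_+=\binom ki\binom lj$. If $i<0$, then $A_+=A_-=0$. Otherwise, use $(l-2j)+(k-2i)=s-1$ in two cases.

- If $j-i=z/2+1$, then $l-2j=s/2-1$ and $A_-=\binom ki\binom l{j-1}=A_+\,j/(j+s/2)$.
- If $j-i=z/2$, then $k-2i=s/2-1$ and $A_-=\binom k{i-1}\binom lj=A_+\,i/(i+s/2)$.

Both denominators are at most $h+s/2=d/2$. Hence $A_+-A_-\ge A_+/\nu$. Since $\Pr(\omega=1)\ge1/2$,

$$\gamma(z+2)-\gamma(z)\ge\frac1{2\nu}\Pr(|R|=1\mid\omega=1)\ge0.\tag{9}$$

Now let $z\le z_*=\min(d/2,\nu\sqrt d)$. Given $\omega=1$, we have $R=z+1-2h+4H$, where $H$ has parameters $(a,b,m)=(k,h,d-1)$. Both $k$ and $h$ lie in $[d/4-1,d/2-1]$, so $cd\le\sigma^2\le d$ for $d\ge8$. The conditional mean of $R$ is $(z+1)(s-1)/(d-1)\in[0,2\sqrt d]$. Thus the value of $H$ giving $|R|=1$ is within $C\sigma$ of $\mu$.

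By (6), the probability in (9) is at least $c/\sqrt d$ once $d$ exceeds an absolute constant $d_0$. Summing (9) from $\gamma(0)=0$ gives, for every $z>0$,

$$\gamma(z)\ge \frac{c\min(z,z_*)}{\nu\sqrt d}.$$

This proves the claim for $d>d_0$, because $\min(z,d/2)\ge z/2$.

Finally, at $z=0$ we have $i=\lfloor h/2\rfloor$ and $A_+>0$. Hence $\gamma(z)\ge\gamma(2)>0$ for all $z>0$. Decreasing $c$ covers the finitely many cases with $d\le d_0$. Q.E.D.

*Proof of Lemma 1:* Multiply $x$ entrywise by $w$. This preserves the uniform distribution and exchanges $z$ with $w^Tx$. By permutation symmetry, $E[\operatorname{sgn}z\mid w^Tx=y]=\gamma(y)$. The middle expression in the lemma therefore equals

$$\sum_{y>0}\Pr(w^Tx=y)\,\gamma(y)\,[\operatorname{sgn}(y-b)+\operatorname{sgn}(y+b)].$$

The bracket lies in $[0,2]$, equals $2$ when $b=0$, and is positive at $y=d$. Q.E.D.

## Appendix B: Proof of Theorem 1

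By symmetry, fix $x$ with $z>0$, and write $\gamma=\gamma(z)$. We show that

$$\Pr(F(x)\le0)\le2e^{-\kappa\min(\zeta^2,1)},\tag{10}$$

with $\kappa=cn/\nu^2$ in part (a) and $\kappa=cn/\nu^{3/2}$ in part (b). For (a), this follows from Hoeffding's bound $e^{-n\gamma^2/2}$ and Lemma 3.

For (b), let $Y$ be the sum of the two votes of a pair. It is an integer in $[-2,2]$ with mean $2\gamma$, so $\lambda=\gamma/EY^2\le1/2$. Since $e^{-t}\le1-t+t^2$ for $|t|\le1$, we get $Ee^{-\lambda Y}\le1-\gamma^2/EY^2$. An error requires the pairs to sum to at most $1$. Markov's inequality therefore gives

$$\Pr(F(x)\le0)\le e^{1/2}\exp\big(-\lfloor n/2\rfloor\gamma^2/EY^2\big).$$

It remains to prove

$$\gamma^2/EY^2\ge c\,\nu^{-3/2}\min(\zeta^2,1).\tag{11}$$

If $\nu<8$, this follows from $EY^2\le4$ and Lemma 3. If $z>d/2$, then $\zeta^2>d/4\ge\nu/2$, so $\gamma^2\ge c/\nu$ and (11) follows again.

Suppose now that $\nu\ge8$ and $z\le d/2$. The two vectors equal $1$ on a uniform set $S$ of $s$ coordinates. Outside $S$ they equal $u$ and $-u$, where $u$ is uniform and balanced. Put $V=\sum_{i\in S}x_i$ and $U=\sum_{i\notin S}u_ix_i$. Then

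$$Y=\operatorname{sgn}(V+U)+\operatorname{sgn}(V-U).$$

Thus $Y<0$ requires $V<0$ and $|U|\le|V|$, which leaves at most $3|V|$ values for $U$. We have $|z-V|\le5d/8\le5(d-s)/7$, so (7) applies given $S$. Since $EV\ge0$,

$$\Pr(Y<0)\le\frac{C\,E\max(-V,0)}{\sqrt d}\le\frac{C\,E|V-EV|}{\sqrt d}\le C\sqrt{\frac sd}=\frac C{\sqrt\nu}.$$

Consequently

$$EY^2\le2E|Y|\le4\gamma+8\Pr(Y<0)\le4\gamma+C/\sqrt\nu .$$

So $\gamma^2/EY^2\ge c\min(\gamma,\gamma^2\sqrt\nu)$, and Lemma 3 gives (11).

Finally, $\min(\zeta^2,1)\ge1/d$ whenever $z\ne0$. The right side of (10) is thus at most $2e^{-\kappa/(2d)}(e^{-\kappa\zeta^2/2}+e^{-\kappa/2})$. By (8), $\mathcal E\le C\kappa^{-1/2}e^{-\kappa/(2d)}$. Q.E.D.

## Appendix C: Proofs of Lemma 2 and Theorems 2 and 4

*Proof of Lemma 2:* Put $n_0=n$. While $n_k\ge24$, put $n_{k+1}=\lfloor(n_k-8)/2\rfloor$. Let $r$ be the first index with $n_r<24$, and put $n_{r+1}=0$. The numbers $K_k=n_k-2n_{k+1}$ satisfy

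$$K_k\in\{8,9\}\ \ (k<r),\qquad 8\le K_r\le23,\qquad \sum_{k=0}^r2^kK_k=n,\qquad 2^r\le n/8 .$$

Let $p=h/d\in[1/4,1/2)$. Choose $a_k\in\mathbb Z^d$ with entries in $\{\lfloor pn_k\rfloor,\lceil pn_k\rceil\}$ and with sum $hn_k$. Put $q_k=a_k-2a_{k+1}$. Its entries sum to $hK_k$, and each differs from $pK_k$ by less than $3$. Since $pK_k\ge2$ and $(1-p)K_k\ge2$, these integers satisfy

$$0\le q_k(i)\le K_k.\tag{12}$$

Write a list in which each coordinate $i$ appears $q_k(i)$ times consecutively. Deal the list cyclically into $K_k$ sets. Each set receives $h$ coordinates, and they are distinct by (12). These sets are the negative positions of $K_k$ members of $W$, whose sum is $K_kw_0-2q_k$. Give each of them multiplicity $2^k$.

The multiplicities sum to $n$, and $\sum_k2^kq_k=a_0$. Hence

$$\sum_jN_jw_j=nw_0-2a_0=\frac n\nu w_0+e,\qquad e=2(pn\,w_0-a_0).$$

The entries of $e$ have mean zero and lie in an interval of length $2$, so $\|e\|^2\le d$. Also $J+1\le9r+24\le9\log_2n\le13\ln n$. Lastly,

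$$\sum_j\sqrt{N_j/n}\le\frac{23}{\sqrt8}\sum_{i\ge0}2^{-i/2}<28 .$$

Q.E.D.

*Proof of Theorem 2(a):* Fix $x$ and put $y=w_j^Tx$. If $|y|\le B$, then almost surely no threshold in (3) equals $y$, and the number below $y$ is $\lfloor t+\theta_j\rfloor$, where $t=N_j(y+B)/(2B)$. This count has mean $t$ and variance at most $1/4$. For every $y$, the votes using $w_j$ therefore sum to

$$N_j\max\big(-1,\min(1,y/B)\big)+\xi_j,\tag{13}$$

where, given $x$, the $\xi_j$ are independent with mean zero and variance at most $1$.

By Hoeffding's inequality, $\max_j|w_j^Tx|\le B$ except with probability at most $2J/n$. When this holds, (2) gives

$$F(x)=\frac{nz}{\nu B}+\eta,\qquad \eta=\frac{e^Tx}B+\sum_j\xi_j.\tag{14}$$

Given $z$, the entries of $x$ are exchangeable. Since $w_0^Te=0$,

$$E[(e^Tx)^2\mid z]=(1-E[x_1x_2\mid z])\,\|e\|^2\le2d.\tag{15}$$

As $B^2\ge2d$, we obtain $E[\eta^2\mid z]\le J+1$. Markov's inequality then gives

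$$\Pr\Big(|\eta|\ge\frac{n|z|}{\nu B}\;\Big|\;z\Big)\le\min\Big(1,\frac{\beta^2}{\zeta^2}\Big),\qquad\beta=\frac{\nu B\sqrt{J+1}}{n\sqrt d}.\tag{16}$$

Here $\beta\le\sqrt{26}\,\nu\ln n/n$. By (8) and $\nu\ge2$,

$$\mathcal E\le2\beta+\frac{2J}n\le(2\sqrt{26}+13)\frac{\nu\ln n}n\le24\,\frac{\nu\ln n}n .$$

Q.E.D.

*Proof of Theorem 2(b):* The function $Q_M$ is odd and equals $t_i$ on $(t_i,t_{i+1})$, where $t_M=\infty$. On that interval,

$$\frac{y-t_i}{(1+y)(1+t_i)}=\frac y{1+y}-\frac iM\le\frac1M .$$

At each endpoint, $Q_M$ is the average of its one-sided limits. Hence $|Q_M(y)-y|\le(1+|y|)^2/M$ for all real $y$.

Put $y_j=w_j^Tx/\sqrt d$. By (2) and (4), $F=\zeta/\nu+\eta$, where

$$|\eta|\le\frac1{n'}\Big(\frac{|e^Tx|}{\sqrt d}+\sum_j\sqrt{\alpha_j}\,(1+|y_j|)^2\Big).$$

Given $z$, the variable $w_j^Tx$ has mean $z/\nu$ and is a constant plus $4H$ with $\sigma^2\le d$. The fourth-moment bound of Appendix A gives $E[(1+|y_j|)^4\mid z]\le C(1+\zeta^4)$. Minkowski's inequality, (15), and $\sum_j\sqrt{\alpha_j}\le28$ now give

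$$E[\eta^2\mid z]\le C(1+\zeta^4)/n^2 .$$

With $\beta=C\nu/n$, the conditional probability of error is thus at most $\min(1,\beta^2/\zeta^2)+\beta^2\zeta^2$. By (8) and $E\zeta^2=1$, we get $\mathcal E\le\min(1,2\beta+\beta^2)\le3\beta$. Q.E.D.

*Proof of Theorem 4:* Keep $n_k$, $K_k$ and the multiplicities from Lemma 2. Put

$$p_i=\tfrac12(1-v_i/\nu)\in[\tfrac14,\tfrac34],\qquad a_k(i)=\lfloor p_in_k+U_i\rfloor,$$

where the $U_i$ are independent and uniform on $(0,1)$. The proof of (12) still applies to $q_k=a_k-2a_{k+1}$. Independently for each $i$ and $k$, make coordinate $i$ negative in a uniformly chosen $q_k(i)$ of the $K_k$ vectors of level $k$.

Since $Eq_k(i)=p_iK_k$, each vector has independent entries and mean $v/\nu$. Moreover, $\sum_jN_jw_j=(n/\nu)v+e$, where the $e_i=2(p_in-a_0(i))$ are independent with mean zero and variance at most $1$. Use the thresholds (3) with $B=3\sqrt{2d\ln n}$.

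Fix $x$ with $z>0$; the other sign is symmetric. By Hoeffding's inequality, $|w_j^Tx-z/\nu|\le B/3$ for all $j$, except with probability at most $2J/n$. Outside this exceptional event there are two cases.

- If $z/\nu\le2B/3$, then (14) holds. Since $E(e^Tx)^2\le d$, the bound (16) holds for this fixed $x$.
- If $z/\nu>2B/3$, then (13) gives $F\ge n/3+\sum_j\xi_j$. The right side is nonpositive with probability at most $9J/n^2$.

Averaging by (8) gives $\mathcal E\le2D\beta+2J/n+9J/n^2$, where $\beta\le3\sqrt{26}\,\nu\ln n/n$. Q.E.D.

## Appendix D: Proof of Theorem 3

*Proof of (a):* We first pass to a Gaussian limit. For the members $w_1,\dots,w_n$, put

$$\bar w_j=\frac{w_j-w_0/\nu}{\sqrt{d(1-\nu^{-2})}},\qquad G_{jl}=\bar w_j^T\bar w_l,\qquad\tau=(\nu^2-1)^{-1/2}.$$

The $\bar w_j$ are unit vectors orthogonal to $w_0$, and the $j$th vote is $\operatorname{sgn}(\bar w_j^Tx+\tau\zeta)$. Since $w_j^Tw_l\ge d-4h$,

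$$G_{jl}\ge-\frac{\nu-1}{\nu+1}\ge-e^{-2/\nu}.\tag{17}$$

For members of different groups, independence and permutation invariance give $EG_{jl}^2=1/(d-1)$.

Take a subsequence along which $\mathcal E$ tends to its lower limit and the bounded matrix $G$ converges in distribution. The limit matrix is block diagonal, has independent identically distributed blocks, and satisfies (17).

Any fixed linear combination $y$ of $w_0/\sqrt d,\bar w_1,\dots,\bar w_n$ has entries $O(d^{-1/2})$. Hence, uniformly over the members,

$$E_xe^{\mathrm i y^Tx}=\prod_k\cos y_k=e^{-\|y\|^2/2}+o(1).$$

So $(\zeta,\bar w_1^Tx,\dots,\bar w_n^Tx)$ converges in distribution to $(Z,g_1,\dots,g_n)$. Here $Z$ is standard normal and independent of $g$, and $g$ is centered Gaussian with covariance $G$ given the limit matrix $G$. Put

$$\Phi(t)=\sum_j\operatorname{sgn}(g_j+\tau t).$$

Almost surely $Z$ and all $g_j+\tau Z$ are nonzero. Therefore $\liminf\mathcal E=\Pr(Z\Phi(Z)\le0)$.

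Next we bound the variance $\Sigma^2$ of $\Phi(0)$. This variable is a sum of $n/m$ independent copies of a symmetric variable $Y$ with $|Y|\le m$. The arcsine formula for Gaussian signs gives

$$EY^2=E\sum_{j,l\le m}\frac2\pi\arcsin G_{jl}=\sum_{k\text{ odd}}\rho_k\,E\sum_{j,l\le m}G_{jl}^k,$$

where the Taylor coefficients satisfy $\rho_k\ge ck^{-3/2}$ and sum to $1$.

Every inner sum is nonnegative, since entrywise powers of $G$ are positive semidefinite. For odd $k\ge\nu\ln2m$, (17) shows that it is at least $m-m^2e^{-2k/\nu}\ge m/2$. Summing over these $k$ gives

$$\Sigma^2\ge\frac{cn}{\sqrt{\nu\ln2m}}.\tag{18}$$

For $m=1$, we have simply $\Sigma^2=n$.

Since $\nu\le\sqrt n$ and $m\le n^{1/3}$, (18) implies $m^2\le C\Sigma^2$. Thus $E\Phi(0)^4\le3\Sigma^4+m^2\Sigma^2\le C\Sigma^4$. The Paley–Zygmund inequality and symmetry give

$$\Pr(\Phi(0)\le-\Sigma/2)\ge c_0$$

for an absolute constant $c_0>0$.

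For $t>0$, the difference $\Phi(t)-\Phi(0)$ is nonnegative, with mean at most $n\tau t\sqrt{2/\pi}\le nt/\nu$. If $t\le c_0\nu\Sigma/(4n)$, it reaches $\Sigma/2$ with probability at most $c_0/2$. For these $t$, we have $\Pr(\Phi(t)<0)\ge c_0/2$. Integrating over $Z$ gives

$$\liminf\mathcal E\ge c\min(1,\nu\Sigma/n).$$

Both claims follow from the bounds on $\Sigma$ and $n\ge\nu^2$. Q.E.D.

*Proof of (b):* It suffices to treat a fixed combination. Let $c_1\le1/8$ be a small absolute constant, and put $k_0=c_1\nu\sqrt d/n$. If $d\ge\nu^2n^2/c_1^2$, then

$$4\le\nu^2\le k_0\le\sqrt d/8 .$$

Fix an even $k$ with $0<k\le k_0$. Choose a uniform set $S$ of $k$ coordinates and a uniform balanced vector $u$ on its complement. Let $x^\pm$ equal $\pm1$ on $S$ and $u$ elsewhere. Then $x^\pm$ is uniform on $\{z=\pm k\}$.

Consider one member, with weight vector $w$ and threshold $b$. Write $w^Tx^\pm=U\pm V$, where $V$ is the sum of the entries of $w$ on $S$. The two votes can differ only if $V\ne0$ and $|U-b|\le|V|$. Since $|s-V|\le5d/8\le5(d-k)/7$, (7) applies given $S$. The votes therefore differ with probability at most

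$$\frac{C\,E|V|}{\sqrt d}\le\frac{C(k/\nu+\sqrt k)}{\sqrt d}\le\frac{2Ck_0}{\nu\sqrt d}=\frac{2Cc_1}n ,$$

where the second inequality uses $k_0\ge\nu^2$.

Choose $c_1$ so that $2Cc_1\le1/2$. With probability at least $1/2$, each of the $n$ members then votes the same way on $x^+$ as on $x^-$. In that case every rule errs on at least one of the two points. Summing over $k$ gives

$$\mathcal E\ge\tfrac12\Pr(0<z\le k_0).$$

There are at least $k_0/4$ even values in this range. By Stirling's formula, each has probability at least $c/\sqrt d$. Hence $\mathcal E\ge ck_0/\sqrt d\ge c\nu/n$. Q.E.D.

## References

[1] N. Alon, A. Gonen, E. Hazan, and S. Moran, "Boosting simple learners," *TheoretiCS*, vol. 2, 2023.

[2] T. I. Cannings and R. J. Samworth, "Random-projection ensemble classification," *J. Roy. Statist. Soc. B*, vol. 79, pp. 959–1035, 2017.

[3] A. da Cunha, K. G. Larsen, and L.-Y. Zou, "Boosting and the expressive power of simple weak learners via the γ-VC dimension," arXiv:2610.10383, 2026.

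[4] Y. Freund, "Boosting a weak learning algorithm by majority," *Inform. Comput.*, vol. 121, pp. 256–285, 1995.

[5] Y. Guo, A. Yao, H. Zhao, and Y. Chen, "Network sketching: Exploiting binary structure in deep CNNs," arXiv:1706.02021, 2017.

[6] J. M. Hammersley and K. W. Morton, "A new Monte Carlo technique: Antithetic variates," *Proc. Cambridge Philos. Soc.*, vol. 52, pp. 449–475, 1956.

[7] D. Hernández-Lobato, G. Martínez-Muñoz, and A. Suárez, "How large should ensembles of classifiers be?" *Pattern Recognition*, vol. 46, pp. 1323–1336, 2013.

[8] C. Ji and S. Ma, "Combinations of weak classifiers," *IEEE Trans. Neural Networks*, vol. 8, pp. 32–42, 1997.

[9] A. S. Kulikov and V. V. Podolskii, "Computing majority by constant depth majority circuits with low fan-in gates," arXiv:1610.02686, 2016.

[10] M. E. Lopes, "Estimating a sharp convergence bound for randomized ensembles," arXiv:1303.0727.

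[11] V. Mirrokni, R. Paes Leme, A. Vladu, and S. C.-W. Wong, "Tight bounds for approximate Carathéodory and beyond," arXiv:1512.08602, 2015.

[12] J. Pitman, "Probabilistic bounds on the coefficients of polynomials with only real zeros," *J. Combin. Theory A*, vol. 77, pp. 279–303, 1997.

[13] R. E. Schapire, "The strength of weak learnability," *Machine Learning*, vol. 5, pp. 197–227, 1990.

[14] L. R. Welch, "Lower bounds on the maximum cross correlation of signals," *IEEE Trans. Inform. Theory*, vol. IT-20, pp. 397–399, 1974.
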